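# Entropy-Constrained Reconstruction on Trees: The Sharp Shift of the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation recovers information about the root of a noisy broadcast on a $d$-ary tree exactly when $d\theta^2>1$, where $\theta$ is the correlation along an edge. Jain, Koehler, Liu and Mossel showed that messages from a fixed finite alphabet cannot reach this threshold. Their bounds on the gap have unspecified exponents, which leaves open how much noise a given number of bits can tolerate.

We answer this question for entropy-coded messages, with arbitrary alphabets and a budget of $b$ bits averaged over the levels. On the binary tree, the threshold is
$$2\theta^2=1+\Big(\frac{\pi e}{8\sqrt2}+o(1)\Big)4^{-b}\qquad(b\to\infty).$$
We also find the exact constant for every degree of the form $k^2$ or $k(k+1)$. For all other degrees we determine it to within $7.1\%$. The constant depends on how far $\sqrt d$ is from an integer. The upper bound comes from a deterministic algorithm that only adds and rounds integers. The converse is a Lagrangian inequality for two nested quantizers.

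## 1 Introduction

Inference in graphical models is commonly carried out by passing messages, which must be stored and sent using few bits. The standard model for studying the statistical cost of doing so is reconstruction on trees. It also underlies the analysis of community detection [15] and phylogenetic inference [5].

Each node $u$ of a $d$-ary tree of height $n$ carries a spin $\sigma_u\in\{\pm1\}$. The root spin is uniform, and each child independently agrees with its parent with probability $(1+\theta)/2$, where $0<\theta<1$. The task is to guess the root spin from the leaves. Write $\lambda=d\theta^2$. Belief propagation (BP) keeps an advantage over random guessing as $n\to\infty$ if and only if $\lambda>1$ [2, 6, 13]. This is the Kesten–Stigum threshold. The behavior of exact BP near it is studied in [9].

Three lines of work bear on what happens when messages are compressed.

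**Bounded-memory reconstruction** was conjectured by Evans, Kenyon, Peres and Schulman [6] to fail before the threshold is reached. Mossel [14] proved this for symmetric one-bit rules. Jain, Koehler, Liu and Mossel [12] proved it for every alphabet size $L$, and placed the shift of the threshold between $L^{-C_d}$ and $L^{-c_d}$ for some positive $c_d,C_d$. To our knowledge, these are the best published bounds. Their converse uses the fact that a law with $L$ atoms is far from Gaussian, and it does not cover variable-length messages.

**Entropy-constrained quantization** charges a quantizer for the entropy of its output. For a standard Gaussian, the best scalar quantizer with $b$ bits has mean squared error (MSE) asymptotic to $\frac{\pi e}{6}4^{-b}$ [7]. Lagrangian methods for the problem appear in [3, 7], and the uniform source is solved in [10]. Good messages are nearly Gaussian near the threshold [12], so one might expect a shift of $\frac{\pi e}{6}4^{-b}$. We show that this guess is wrong for every $d$.

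**Unbiased quantization under an entropy budget** was formulated by Ben Basat, Ben-Itzhak, Mitzenmacher and Vargaftik [1]. They minimize the normalized MSE (vNMSE) of an unbiased quantizer plus a multiple of its entropy, and reach the optimal frontier by time-sharing two minimizers. Their setting is a single vector. We apply the same approach to a recursion, in which the output of each quantizer shapes the input of the next.

Let $M_h$ and $\sigma_h$ be the message and the spin of a node of height $h$, and let $H$ denote entropy in nats. We study the program
$$
\begin{aligned}
v_n^*(\theta,b)=\ &\sup\quad \mathbb E\big[\mathbb E[\sigma_n\mid M_n]^2\big]\\
&\text{subject to}\quad \frac1n\sum_{h=1}^n H(M_h)\le b\ln 2 .
\end{aligned}
$$
The constraint limits the number of bits per hop on the way from a leaf to the root. When many independent broadcasts share the tree, as the sites of a DNA sequence do, lossless coding across sites attains this rate.

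**Solution Overview.** Unbiased rounding with vNMSE $\omega$ divides the gain $\lambda$ of a level by $1+\omega$. The task is therefore to minimize the average vNMSE under the entropy budget. A sum of integer messages is an integer, and rounding it to a multiple of $k$ adds variance $(k^2-1)/12$ rather than $k^2/12$. The spread of the messages grows by $\sqrt d$ per level, so we time-share between the two integer divisors nearest to $\sqrt d$.

The converse has to account for this saving, which takes place at the scale of one quantization step. At that scale the messages are far from Gaussian. We undo the quantization along a single path and show that the resulting posterior is Gaussian at a much finer scale. The messages of a node and its child then act as two nested quantizers of one Gaussian variable. Their joint Lagrangian is smallest when each coarse cell splits into an integer number of equal fine cells, which is how our algorithm behaves.

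## 2 Preliminaries

The degree $d\ge2$ is fixed, and $C$ denotes constants that depend only on $d$. We write $Z$ for a standard Gaussian and $\varphi$ for its density.

We use the message-passing model of [12], with countable alphabets. A node of height $h\ge1$ applies a rule to its children's messages and to a private random seed. Nodes of equal height use the same rule, which may depend on $h,n,\theta$ and $b$. Leaves send their spins. This loses nothing, since a parent can simulate any processing at a leaf.

Let $Y_h=\mathbb E[\sigma_h\mid M_h]$, and let $X_h$ be the posterior mean of $\sigma_h$ given the children's messages. Then $Y_h=\mathbb E[X_h\mid M_h]$. We write $M_u,Y_u$ when a specific node $u$ is meant. Put $v_h=\mathbb EY_h^2$ and $f_h=\mathbb EY_h^4$. The best guess of the root from $M_n$ succeeds with probability $\frac12(1+\mathbb E|Y_n|)$, and $v_n\le\mathbb E|Y_n|\le\sqrt{v_n}$.

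We next recall one step of BP. Let $O_1,\dots,O_d$ be observations of the $d$ subtrees below $u$, made with independent randomness. Put
$$z_i=\mathbb E[\sigma_u\mid O_i],\qquad X=\mathbb E[\sigma_u\mid O_1,\dots,O_d].$$
Thus $z_i$ is $\theta$ times the posterior mean of the $i$th child. Let $\mathbb Q$ be the product of the laws of the $O_i$. Given $\sigma_u=s$, the observations have $\mathbb Q$-density
$$\prod_i(1+sz_i)=A+sB,\tag{1}$$
where $A$ and $B$ collect the monomials of even and odd degree. Their unconditional density is $A$, and $X=B/A=\tanh\sum_i\operatorname{artanh}z_i$. Define
$$\psi(y)=y\operatorname{artanh}y=y^2+\tfrac13y^4+\tfrac15y^6+\cdots .$$
Since $\mathbb E\psi(X)=\mathbb E[\sigma_u\operatorname{artanh}X]$, we have
$$\mathbb E\psi(X)=\sum_i\mathbb E\psi(z_i).\tag{2}$$
This is the additivity of symmetrized KL divergence, which is also used in [12].

## 3 Entropy-Constrained Reconstruction

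Define
$$\beta_d=\min_{k\in\{1,2,\dots\}}\frac12\Big(\frac{k}{\sqrt d}+\frac{\sqrt d}{k}\Big),\qquad \gamma_d=\frac{\pi e}{6}\Big(1-\frac1d\Big)\beta_d .$$
Call $d$ a *quarter-square* if $d=k^2$ or $d=k(k+1)$ for an integer $k$. These are the degrees $2,4,6,9,12,16,20,\dots$. Set $\Gamma_d=\gamma_d$ for quarter-squares. For other degrees set
$$\Gamma_d=\frac{\pi e}{6}\Big(1-\frac1d\Big)\frac{\sinh t}{t},\qquad t=\ln\Big(1+\frac1{\lfloor\sqrt d\rfloor}\Big).$$

**Theorem 1.** *For every $d\ge2$ and $\varepsilon\in(0,1)$ there is $b_0$ such that the following hold for all $b\ge b_0$ and $\theta\in(0,1)$.*

*(i) If $d\theta^2\le1+(1-\varepsilon)\gamma_d4^{-b}$, then $v_n^*(\theta,b)\to0$ exponentially fast in $n$.*

*(ii) If $d\theta^2\ge1+(1+\varepsilon)\Gamma_d4^{-b}$, then $\liminf_n v_n^*(\theta,b)\ge\varepsilon4^{-b}/C$. A deterministic algorithm achieves this bound.*

For example, on the binary tree $\beta_2=3/(2\sqrt2)$ and
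$$\gamma_2=\Gamma_2=\frac{\pi e}{8\sqrt2}\approx0.755 .$$
The shift is thus smaller even than $4^{-b}$, Shannon's distortion-rate function for a Gaussian.

Section 4 gives the algorithm for part (ii), and Section 5 proves part (i).

## 4 The Add-and-Round Algorithm

Messages are integers. A node adds its children's messages to obtain $T$, and sends $\lfloor(T+c)/\Delta\rfloor$. The divisor $\Delta$ and the offset $c$ are fixed in advance for each level. We track the squared correlation $\rho_h$ between $M_h$ and $\sigma_h$. By Cauchy–Schwarz, $\rho_h\le v_h$.

### 4.1 Analyzing one level using unbiasedness

With a random offset, this rule is subtractive dithering [17], which is unbiased. We use that fact to find a good fixed offset.

**Lemma 2.** *Let $M_{h-1}$ be integer-valued with finite positive variance. The sum $T$ at height $h$ has variance*
$$\tau^2=d\operatorname{Var}(M_{h-1})\big(1+(d-1)\theta^2\rho_{h-1}\big).\tag{3}$$
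*For $0<\Delta\le\tau$, let $\omega=(\Delta^2-1)/(12\tau^2)$ if $\Delta$ is an integer, and $\omega=\Delta^2/(12\tau^2)$ otherwise. For some offset $c$, the message $M_h=\lfloor(T+c)/\Delta\rfloor$ satisfies*
$$\Big|\sqrt{\operatorname{Var}M_h}-\frac\tau\Delta\Big|\le\frac12,\qquad \rho_h\ge\frac{\lambda\rho_{h-1}}{(1+d\rho_{h-1})(1+\omega)} .$$

*Proof.* Let $m=\mathbb E[\sigma_{h-1}M_{h-1}]$. Messages of distinct children have covariance $\theta^2m^2$, which gives (3). Also $\mathbb E[\sigma_hT]=d\theta m$. Hence the squared correlation $\rho_T$ of $T$ and $\sigma_h$ is at least $\lambda\rho_{h-1}/(1+d\rho_{h-1})$.

A fractional part has standard deviation at most $1/2$. This gives the first inequality for every $c$, and shows that $\operatorname{Var}M_h>0$.

If $\Delta$ is an integer, draw $c$ uniformly from $\{0,\dots,\Delta-1\}$ and set $\widehat T=\Delta M_h-c+(\Delta-1)/2$. Otherwise, draw $c$ uniformly from $[0,\Delta)$ and set $\widehat T=\Delta M_h-c+\Delta/2$. In both cases $(T+c)\bmod\Delta$ is uniform given $(T,\sigma_h)$. So $\widehat T-T$ is independent of $(T,\sigma_h)$, with mean zero and variance $\omega\tau^2$. It follows that
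$$\mathbb E\big[\mathbb E[\sigma_h\widehat T\mid c]^2\big]\ge\rho_T\tau^2,\qquad \mathbb E\big[\operatorname{Var}(\widehat T\mid c)\big]\le(1+\omega)\tau^2 .$$
Some $c$ therefore gives squared correlation at least $\rho_T/(1+\omega)$. For fixed $c$, $\widehat T$ is an affine function of $M_h$. ∎

### 4.2 Choosing divisors using time-sharing

Let $k=\lfloor\sqrt d\rfloor$, $t=\ln(1+1/k)$ and $\alpha=\ln(\sqrt d/k)\in[0,t)$. For a large scale $s$, define
$$x_h=h\alpha\bmod t,\qquad s_h=se^{x_h},\qquad k_h=\frac{\sqrt d\,s_{h-1}}{s_h}\in\{k,k+1\}.$$
Here $s_h$ is the intended standard deviation of $M_h$, and $k_h$ is the intended divisor.

The actual standard deviation drifts, so it needs occasional correction. Fix a tolerance $\xi\in(0,1)$, and let $\tau_h^2$ be the variance of the sum at height $h$.

- If $|\ln(\tau_h/(k_hs_h))|\le\xi$, the level is *aligned* and uses $\Delta_h=k_h$.
- Otherwise, the level is a *reset* and uses $\Delta_h=\tau_h/s_h$.

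Offsets are chosen by Lemma 2. On the binary tree, aligned levels alternate between sending the sum and sending half the sum, rounded.

At an aligned level, the vNMSE satisfies
$$\omega_h\le\frac{e^{2\xi}}{12}\cdot\frac{1-k_h^{-2}}{s_h^2}=\frac{e^{2\xi}}{12}\Big(\frac1{s_h^2}-\frac1{d\,s_{h-1}^2}\Big).\tag{4}$$
Averaging (4) over levels produces the factor $1-1/d$. Appendix A bounds the cost of resets and completes the proof of Theorem 1(ii).

## 5 The Lagrangian Converse

We now consider an arbitrary algorithm. Throughout this section $\theta^2\le0.51$, which holds in Theorem 1(i) for large $b$.

### 5.1 Measuring the loss of a level

Define
$$a_h=\theta^{-2}\,\mathbb E\psi(\theta Y_h),\qquad e_h=\lambda a_{h-1}-a_h .$$
The series for $\psi$ gives
$$v_h\le a_h\le v_h+f_h\le2v_h,\qquad \mathbb E\psi(Y_h)-a_h\ge\tfrac{1-\theta^2}3f_h\ge\tfrac17f_h .\tag{5}$$
In particular, $1\le a_0\le2$. By (2), $\mathbb E\psi(X_h)=\lambda a_{h-1}$. Since $\psi(y)-y^2$ is convex, Jensen's inequality and (5) yield
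$$e_h\ge\mathbb E(X_h-Y_h)^2+\tfrac17f_h .\tag{6}$$
Hence $v_n\le2\lambda^n$, which settles the case $\lambda<1$. If some $a_h$ vanishes, so does $v_n$. Otherwise, define the *loss* $\ell_h=\ln(\lambda a_{h-1}/a_h)\ge0$, so that
$$v_n\le2\lambda^n\exp\Big(-\sum_{h=1}^n\ell_h\Big).\tag{7}$$

The main step is to show that a small average loss forces a large average entropy. From here on, $o(1)$ refers to $\eta\to0$, uniformly over $\theta$, $n$, the level and the algorithm.

**Proposition 3.** *If $1\le\lambda\le e^\eta$ and $\sum_{h=1}^n\ell_h\le n\eta$, then*
$$\frac1n\sum_{h=1}^nH(M_h)\ge\frac12\ln\frac{\gamma_d}{\eta}-o(1).$$

*Proof of Theorem 1(i).* Assume $\lambda\ge1$ and take $\eta=(1-\varepsilon/2)\gamma_d4^{-b}$. For large $b$, the bound in Proposition 3 exceeds $b\ln2$. Every feasible algorithm therefore has $\sum_h\ell_h>n\eta$. By (7), $v_n\le2\exp(-\varepsilon\gamma_d4^{-b}n/2)$. ∎

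### 5.2 Two nested quantizers

For a multiplier parameter $\mu\in(0,1)$, define
$$\operatorname{cost}_\mu(x,w,w')=\min\Big\{\ln^2\frac1\mu,\ \frac{12}{\mu}\Big((x-w)^2+\frac{(x-w')^2}{d}\Big)\Big\}.$$
The cap lets us ignore events of polynomially small probability. The next lemma is proved in Appendix B.

**Lemma 4.** *Let $G$ be a standard Gaussian, and let $M$ be any discrete variable on the same space. Let $M'$ and $W$ be functions of $M$, and let $W'$ be a function of $M'$, with $W,W'$ real. Uniformly over these choices, as $\mu\to0$,*
$$H(M)+H(M')+\mathbb E\operatorname{cost}_\mu(G,W,W')\ge1+\ln\frac{4\pi e\beta_d}{\mu\sqrt d}-o(1).$$

### 5.3 Undoing quantization along one path

Assume the hypotheses of Proposition 3, and let $\delta=\eta^{0.99}$. Call a level $h\in\{1,\dots,n\}$ *good* if
$$\ell_h+\ell_{h-1}+\dots+\ell_{h-i+1}\le\delta i\qquad\text{for all }1\le i\le h .$$
At most $n\eta^{0.01}$ levels are bad. To see this, take the highest bad level, remove an interval that violates its condition, and repeat below that interval. The removed intervals are disjoint and cover all bad levels. Each has average loss above $\delta$, so their total length is at most $n\eta/\delta$.

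Define the discounted loss
$$D_h=\sum_{i=0}^{h-1}d^{-i}\ell_{h-i},\qquad\text{so that}\qquad\sum_{h=1}^nD_h\le\frac{d}{d-1}\,n\eta .\tag{8}$$

Let $u$ be a node at a good level $h$, and write $a=a_h$. Let $J$ be the least integer with $\theta^{J-1}\le\eta^{0.6}$. Appendix C.2 shows that $J<h$ for small $\eta$.

Fix a downward path $u=w_0,w_1,\dots,w_J$. Let $\widetilde X_j$ be the posterior mean of $\sigma_{w_j}$ given the message of $w_J$ and the messages of the siblings of $w_{j+1},\dots,w_J$. In other words, $\widetilde X_j$ results from running exact BP along the path while all other nodes follow the algorithm.

Let $N$ be the tuple of messages of the siblings of $w_1$. Let $\Sigma$ be the sum of $Y_w$ over these siblings. The following lemma is proved in Appendix C.

**Lemma 5.** *At every good level:*

*(a) $\mathbb E(\widetilde X_j-Y_{w_j})^2\le(1+o(1))\,aD_{h-j}$ for $j=0,1$.*

*(b) On an extended probability space there is a standard Gaussian $G$, independent of the triple consisting of $\sigma_u$, $N$ and the seed of $u$, such that*
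$$\Pr\big[|G-\widetilde X_1/\sqrt a|>\eta^{0.55}\big]\le C\eta^{0.1}.$$

*(c) $\Pr\big[|\widetilde X_0-\theta\widetilde X_1-\theta\Sigma|>\sqrt a\,\eta^{0.55}\big]\le C\eta^{0.1}$.*

*(d) $I(M_u;N)\ge\frac12\ln d-o(1)$.*

The precision $\eta^{0.55}$ is much finer than $\sqrt\eta$, the scale of a quantization step. This is what allows us to recover the leading constant.

### 5.4 Summing over levels

*Proof of Proposition 3.* Set $\mu=24\eta d/(d-1)$. At a good level, let
$$W=\frac{Y_{w_1}}{\sqrt a},\qquad W'=\frac{Y_u-\theta\Sigma}{\theta\sqrt a}.$$
Outside the exceptional events of Lemma 5(b) and (c),
$$|G-W|\le\frac{|\widetilde X_1-Y_{w_1}|}{\sqrt a}+\eta^{0.55},\qquad \frac{|G-W'|}{\sqrt d}\le\frac{|\widetilde X_0-Y_u|}{\sqrt{\lambda a}}+C\eta^{0.55}.$$
Apply $(x+y)^2\le(1+\eta^{0.05})x^2+2\eta^{-0.05}y^2$ and Lemma 5(a). On the exceptional events, use the cap. This gives
$$\mathbb E\operatorname{cost}_\mu(G,W,W')\le(1+o(1))\frac{12}\mu(D_{h-1}+D_h)+o(1).$$

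Now condition on $\sigma_u$, $N$ and the seed of $u$. Then $G$ remains standard Gaussian, $M_u$ is a function of $M_{w_1}$, and $W'$ is a function of $M_u$. Apply Lemma 4 and average over the conditioning. The two conditional entropies are at most $H(M_{h-1})$ and $H(M_h)-I(M_u;N)$. By Lemma 5(d),
$$H(M_{h-1})+H(M_h)+(1+o(1))\frac{12}\mu(D_{h-1}+D_h)\ge1+\ln\frac{4\pi e\beta_d}{\mu}-o(1).$$

Sum over the good levels and divide by $n$. The right side is $O(\ln(1/\eta))$, so omitting the bad levels costs $o(1)$. By (8) and the choice of $\mu$, the terms involving $D$ contribute at most $1+o(1)$. Therefore
$$\frac2n\sum_{h=1}^nH(M_h)\ge\ln\frac{4\pi e\beta_d}\mu-o(1)=\ln\frac{\gamma_d}\eta-o(1).\qquad∎$$

## 6 When Two Divisors Are Optimal

**Square degrees.** If $d=k^2$, then $x_h=0$ and the algorithm keeps every level within $b$ bits. So $\frac{\pi e}6(1-\frac1d)$ is also the exact constant when each message separately must have entropy at most $b$ bits. For nonsquare $d$ we have $\beta_d>1$, and Theorem 1(i) rules this value out.

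**Products of consecutive integers.** If $d=k(k+1)$, then both $k$ and $k+1$ attain the minimum defining $\beta_d$. Alternating between them keeps the entropy bounded, and every aligned pair of levels uses a minimizing ratio. This is the counterpart of the two-way time-sharing in [1], with levels in place of coordinates.

**What remains open.** For degrees that are not quarter-squares, our two constants differ. Also, Theorem 1(i) covers $L$-letter algorithms with $b=\log_2L$, but our algorithm relies on variable-length coding. We do not claim the exact constant for fixed-length messages.

## 7 Evaluation

The table evaluates the formulas of Section 3. It involves no simulation.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $\gamma_d$ | 0.755 | 0.959 | 1.067 | 1.146 | 1.211 | 1.230 | 1.248 | 1.265 | 1.423 |
| $\Gamma_d$ | 0.755 | 1.027 | 1.067 | 1.170 | 1.211 | 1.254 | 1.280 | 1.265 | 1.423 |

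For $d\ge9$ we have $t\le\ln\frac43$, and hence $\Gamma_d/\gamma_d\le\sinh(t)/t<1.014$. The gap is thus below $7.1\%$ for $d=3$ and below $2.6\%$ for every other degree.

Finally, with $k=\lfloor\sqrt d\rfloor$ we have $\sinh(t)/t\le1+t^2/5\le1+1/(5k^2)<1+1/d$. Hence $\Gamma_d<\pi e/6$ for every $d$, as claimed in the introduction.

## A Proof of Theorem 1(ii)

**The schedule.** If $\alpha/t$ is rational, then $x_h$ cycles through a set $\{0,t/q,\dots,(q-1)t/q\}$. Otherwise it is equidistributed in $[0,t)$, uniformly in the starting index [11]. In both cases, the averages of $x_h$ and $e^{-2x_h}$ over long intervals converge uniformly to limits $m_1$ and $m_2$.

For $d=k^2$ we have $m_2e^{2m_1}=1=\beta_d$. For $d=k(k+1)$ we have $\alpha=t/2$, so $m_2e^{2m_1}=\cosh(t/2)=\beta_d$. The uniform law on $[0,t)$ gives $m_2e^{2m_1}=\sinh(t)/t$. A cycle gives no more, by Jensen's inequality, because adding an independent uniform variable on $[0,t/q)$ produces the uniform law. Thus in all cases
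$$\frac{\pi e}6\Big(1-\frac1d\Big)m_2e^{2m_1}\le\Gamma_d .\tag{9}$$

Choose $\xi$ with $e^{10\xi}=1+\varepsilon/4$, and define $s$ by
$$2\pi e\,s^2e^{2m_1+6\xi}=4^b.$$
We take $b$, and hence $s$, large in terms of $d$ and $\varepsilon$. Then $\tau_h/\Delta_h\ge e^{-\xi}s\ge1$, so Lemma 2 applies at every level.

**The rate.** Let $y_h=\ln(\sqrt{\operatorname{Var}M_h}/s_h)$. For $h\ge1$, Lemma 2 gives $|y_h|\le\xi+C/s$, and $|y_h|\le C/s$ at a reset.

An integer variable $M$ satisfies $H(M)\le\frac12\ln\big(2\pi e(\operatorname{Var}M+\frac1{12})\big)$ [4]. Therefore
$$H(M_h)\le\tfrac12\ln(2\pi es_h^2)+2\xi=b\ln2+(x_h-m_1)-\xi .$$
The entropy constraint thus holds for all large $n$. When $d$ is a square, it holds at each level.

**The resets.** By (3),
$$0\le\ln\frac{\tau_h}{k_hs_h}-y_{h-1}\le d\rho_{h-1}.$$
At an aligned level, it follows that $|y_h-y_{h-1}|\le d\rho_{h-1}+C/s$. Hence consecutive resets $h'<h''$ satisfy
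$$\xi<\sum_{h'<h\le h''}\big(d\rho_{h-1}+C/s\big).$$
An interval $\mathcal I$ of levels therefore contains at most $1+\xi^{-1}\sum_{h\in\mathcal I}(d\rho_{h-1}+C/s)$ resets. Each reset has $\omega_h\le1/(12s^2)$.

The right side of (4) is nonnegative at every level. By uniform convergence of the averages and (9), its sum over $\mathcal I$ is at most
$$|\mathcal I|\,e^{3\xi}\Big(1-\frac1d\Big)\frac{m_2}{12s^2}+\frac{C_\xi}{s^2}\le|\mathcal I|\,e^{9\xi}\Gamma_d4^{-b}+\frac{C_\xi}{s^2},$$
where $C_\xi$ depends only on $d$ and $\xi$. Adding the resets, we obtain for large $b$
$$\sum_{h\in\mathcal I}\omega_h\le|\mathcal I|\,(1+\varepsilon/4)\Gamma_d4^{-b}+\sum_{h\in\mathcal I}\rho_{h-1}+1 .\tag{10}$$

**The correlation.** Lemma 2 gives $\ln(\rho_h/\rho_{h-1})\ge\ln\lambda-d\rho_{h-1}-\omega_h$. For large $b$ we also have $\ln\lambda\ge(1+\varepsilon/2)\Gamma_d4^{-b}$. Put $\rho_*=\varepsilon\Gamma_d4^{-b}/(4(d+1))$. By (10), for $n_0\le n$,
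$$\ln\frac{\rho_n}{\rho_{n_0}}\ge(d+1)\sum_{n_0<h\le n}(\rho_*-\rho_{h-1})-1 .$$
Let $n_0\le n$ be the last index with $\rho_{n_0}\ge\rho_*$. It exists because $\rho_0=1$. Only the first summand can be negative, and it is at least $-1$. Thus $v_n\ge\rho_n\ge e^{-d-2}\rho_*$. ∎

## B Proof of Lemma 4

We first consider how one coarse cell can be split. The following fact is closely related to the analysis of the uniform source by György and Linder [10]. We give a direct proof.

**Lemma 6.** *Every probability vector $p$ satisfies*
$$H(p)+\ln\Big(\sum_ip_i^3+\frac1d\Big)\ge\ln\frac{2\beta_d}{\sqrt d}.$$

*Proof.* Merging the tail of $p$ into one entry does not increase its entropy, and changes $\sum p_i^3$ arbitrarily little. So it suffices to treat a minimizer $p$ on a finite simplex.

Let $\nu=\sum p_i^3+1/d$. The logarithm lies below its tangent at $\nu$. Hence $p$ also minimizes $\nu H(p')+\sum(p_i')^3$ over $p'$.

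Suppose $p$ has entries $0<x<y$, and move mass between them. The first- and second-order conditions are
$$3(y^2-x^2)=\nu\ln(y/x),\qquad 6(x+y)\ge\nu\Big(\frac1x+\frac1y\Big).$$
The second says that $\nu\le6xy$. Together they give $y/x-x/y\le2\ln(y/x)$, which is false because $\sinh z>z$ for $z>0$.

So $p$ is uniform on some number $k$ of points. Its value is $\ln(1/k+k/d)\ge\ln(2\beta_d/\sqrt d)$. ∎

*Proof of Lemma 4.* We may assume $H(M)<\infty$. Put $\Lambda=\ln^2(1/\mu)$, and let
$$E=\{\operatorname{cost}_\mu<\Lambda,\ |G|\le\Lambda^{1/3}\},\qquad\kappa=\Pr[E^c].$$
Gaussian tail bounds give
$$\mathbb E[\operatorname{cost}_\mu;E^c]\ge\kappa\Lambda-o(1),\qquad \mathbb E[G^2;E^c]\le\kappa\Lambda^{2/3}+o(1).\tag{11}$$
On $E$ we have $|G-W'|\le\sqrt{d\mu\Lambda}$. Hence $\varphi(G)/\varphi(W')=1+o(1)$ uniformly on $E$.

Let $q_m=\Pr[M=m,E]$. Since $-(1-\kappa)\ln(1-\kappa)\le\kappa$,
$$-\sum_mq_m\ln q_m\le(1-\kappa)H(M\mid E)+\kappa\le H(M)+\kappa .\tag{12}$$
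The same bound holds for $M'$.

Fix a value $m'$ with $Q=\Pr[M'=m',E]>0$, and let $w'$ be the corresponding value of $W'$. Define the effective cell length $L=Q/\varphi(w')$. For each $m$ mapped to $m'$, put $p_m=q_m/Q$.

On $\{M'=m'\}\cap E$, and on each of its subevents, the law of $G$ has density at most $(1+o(1))\varphi(w')$. A measure of mass $q$ with density at most $c$ has second moment at least $q^3/(12c^2)$ about any point. Applying this to $m'$ and to each $m$ gives
$$\mathbb E[\operatorname{cost}_\mu;M'=m',E]\ge Q\cdot(1-o(1))\frac{L^2}\mu\Big(\sum_mp_m^3+\frac1d\Big).$$
The entropy terms of this group are
$$-Q\ln Q-\sum_mq_m\ln q_m=Q\big(H(p)-2\ln L-2\ln\varphi(w')\big).$$
Use $x\ge1+\ln x$ in the cost bound and add the two expressions. The terms in $\ln L$ cancel. By Lemma 6, the total is at least
$$Q\Big(1+\ln\frac{2\beta_d}{\mu\sqrt d}-2\ln\varphi(w')-o(1)\Big).$$

Now sum over $m'$. By (11),
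$$\mathbb E[-2\ln\varphi(W');E]\ge\ln(2\pi e)-\kappa\big(\ln(2\pi)+\Lambda^{2/3}\big)-o(1).$$
Using (11) and (12) for the remaining terms, the left side of Lemma 4 is at least
$$1+\ln\frac{4\pi e\beta_d}{\mu\sqrt d}+\kappa\big(\Lambda-\Lambda^{2/3}-\Lambda^{1/2}-C\big)-o(1).$$
The coefficient of $\kappa$ is nonnegative for small $\mu$. ∎

## C Proof of Lemma 5

Linearizing BP, controlling fourth moments and applying a central limit theorem follow the strategy of [12]. Sections C.1 and C.2 prove the versions we need. Sections C.3 to C.5 contain the path argument. We write $\widetilde O$ to hide factors $C\ln^C(1/\eta)$.

### C.1 Linearizing one step

**Lemma 7.** *In the setting of (1), let $S=\sum z_i$ and suppose that $V=\sum\mathbb Ez_i^2\le2$. Then:*

*(a) The joint law of the observations is within total variation distance $V$ of $\mathbb Q$.*

*(b) For every $r>0$, $\mathbb E\min\{1,|X-S|/r\}\le C(V+V^{3/2}/r)$.*

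*(c) $\mathbb EX^4\le1.1\sum\mathbb Ez_i^4+CV^2$.*

*Proof.* Under $\mathbb Q$ the $z_i$ are independent and centered, so the monomials in (1) are orthogonal. Hence
$$\mathbb E_{\mathbb Q}(A-1)^2\le\cosh V-1\le V^2,\qquad \mathbb E_{\mathbb Q}(B-S)^2\le\sinh V-V\le V^3/4 .$$
The first bound proves (a) and gives $\mathbb Q[A<1/2]\le2V$.

On $\{A\ge1/2\}$ we have $|X-S|\le2|B-S|+2|S||A-1|$. By Cauchy–Schwarz, the right side has $\mathbb Q$-expectation at most $3V^{3/2}$. Together with (a), this proves (b).

For (c), note that $\mathbb EX^4=\mathbb E_{\mathbb Q}[AX^4]$. Where $|A-1|\le0.01$ and $|B-S|\le1$, convexity gives
$$AX^4=\frac{B^4}{A^3}\le\frac{1.01^3S^4+101^3(B-S)^4}{0.99^3}\le1.1S^4+C(B-S)^2 .$$
Elsewhere, $AX^4\le A\le C\big((A-1)^2+(B-S)^2\big)$. Finally, $\mathbb E_{\mathbb Q}S^4\le\sum\mathbb Ez_i^4+3V^2$. ∎

By (a) and (b), every $g$ with $|g|\le1$ and Lipschitz constant at most $1/r$ satisfies
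$$|\mathbb Eg(X)-\mathbb E_{\mathbb Q}g(S)|\le C(V+V^{3/2}/r).\tag{13}$$
In all our applications, $V\le\lambda\le2$.

### C.2 Messages below a good level

Since $h$ is good and $1\le\lambda\le e^\eta$,
$$e^{-\eta j}\le a_{h-j}/a\le e^{\delta j}\quad(0\le j\le h),\qquad \ell_{h-j}\le\delta(j+1)\quad(0\le j<h).\tag{14}$$
By (5) and (6),
$$a^2/28\le f_h/7\le e_h=a(e^{\ell_h}-1)\le2\delta a,$$
so $a\le56\delta$. Also $1\le a_0\le ae^{\delta h}$, which gives $h\ge1/\delta$ for small $\eta$.

Let $K$ be the least integer with $d^K\ge\delta^{-1/3}$. Then $J+K=O(\ln(1/\eta))$, which is less than $h$.

For small $\eta$ we have $1.1\,d\theta^4=1.1\lambda^2/d\le0.6$. So Lemma 7(c) and Jensen's inequality give $f_i\le0.6f_{i-1}+Ca_{i-1}^2$. Iterating from $f_0=1\le a_0^2$ and using (14), we get $f_{h-j}\le Ca^2e^{2\delta j}$. With (5) and (14), it follows that for $0\le j\le J+K$,
$$f_{h-j}\le Ca^2,\qquad \frac{a_{h-j}}a,\ \frac{v_{h-j}}a=1+\widetilde O(\delta),\qquad \frac{e_{h-j}}a,\ D_{h-j}=\widetilde O(\delta).\tag{15}$$

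Let $U_j$ have the law of $Y_{h-j}/\sqrt a$. Let $d_{\rm BL}$ be the largest difference of expectations over $1$-Lipschitz functions bounded by $1$. This distance is subadditive over independent sums, and scaling both variables by $\theta$ does not increase it. We claim that
$$d_{\rm BL}(U_j,Z)=\widetilde O(\delta^{1/6})\qquad(0\le j\le J).\tag{16}$$

For $j<J+K$, inequalities (6), (13) and (15) show that $U_j$ is within $\widetilde O(\sqrt\delta)$ of $\theta$ times a sum of $d$ independent copies of $U_{j+1}$. Starting from $j\le J$, expand $K$ levels. This takes at most $d^K\le d\delta^{-1/3}$ replacements. So $U_j$ is within $\widetilde O(\delta^{1/6})$ of $\theta^K$ times a sum of $d^K$ independent copies of $U_{j+K}$.

We now use the mean central limit theorem [8]. For i.i.d. centered variables $\zeta_i$ of variance $1$, the $1$-Wasserstein distance between $m^{-1/2}\sum_{i\le m}\zeta_i$ and $Z$ is at most $\mathbb E|\zeta_1|^3/\sqrt m$.

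By (15), $U_{j+K}$ has bounded third moment and variance $1+\widetilde O(\delta)$. Also $\theta^Kd^{K/2}=1+\widetilde O(\eta)$. Taking $m=d^K\ge\delta^{-1/3}$ proves (16).

### C.3 Proof of part (a)

For $j<J$ let $g_j=\mathbb E\psi(\widetilde X_j)-a_{h-j}$, and put $g_J=0$. By (2),
$$\mathbb E\psi(\widetilde X_j)=\mathbb E\psi(\theta\widetilde X_{j+1})+(d-1)\theta^2a_{h-j-1}.$$
The first term on the right is at most $\theta^2(a_{h-j-1}+g_{j+1})$. For $j+1<J$, this follows from $\psi(\theta y)\le\theta^2\psi(y)$. For $j+1=J$, it is an equality because $\widetilde X_J=Y_{w_J}$. Hence $g_j\le e_{h-j}+\theta^2g_{j+1}$.

In the range $i\le J$ we have $\theta^{2i}=(1+o(1))d^{-i}$ and $e_{h-i}=(1+o(1))a\ell_{h-i}$. Iterating gives
$$g_j\le(1+o(1))\,aD_{h-j}.$$

The message of $w_j$ is computed from the observations defining $\widetilde X_j$ and from independent seeds. So $Y_{w_j}=\mathbb E[\widetilde X_j\mid M_{w_j}]$. Convexity of $\psi(y)-y^2$ and (5) now give, for $j<J$,
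$$\mathbb E(\widetilde X_j-Y_{w_j})^2\le\mathbb E\psi(\widetilde X_j)-\mathbb E\psi(Y_{w_j})\le g_j .$$
This proves (a). It also shows that $\mathbb E\widetilde X_j^2\le Ca$ for all $j\le J$. Thus every BP step on the path has $V\le Ca\le C\delta$.

### C.4 Proof of part (b)

Let $r=\eta^{0.6}$, and let $Z$ be independent of everything else. We show that
$$d_{\rm TV}\big(\widetilde X_1/\sqrt a+rZ,\ \mathcal N(0,1)\big)=\widetilde O(\delta^{1/6}).\tag{17}$$
Fix a measurable test function bounded by $1$. Averaging it over an independent Gaussian shift of standard deviation $r'$ makes it $(1/r')$-Lipschitz.

*Step 1: linearize the path.* Apply (13) successively at $w_1,\dots,w_{J-1}$. Because of the term $rZ$, the test function at each step has Lipschitz constant at most $1/(r\sqrt a)$ in $\widetilde X_j$. Each step therefore costs at most $C\delta/r=C\eta^{0.39}$. We arrive at
$$rZ+\theta^{J-1}U_J^{(1)}+\sum_{j=2}^J\theta^{j-1}\sum_{i=2}^dU_j^{(i)},$$
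where all summands are independent and $U_j^{(i)}$ has the law of $U_j$.

*Step 2: replace the summands by Gaussians.* Work from $j=J$ down to $j=2$. When a term with coefficient $\theta^{j-1}$ is replaced, the sum already contains an independent Gaussian of standard deviation at least $\theta^j$. For $j=J$ this is $rZ$. For $j<J$ it is a term of index $j+1$ that has already been replaced.

The effective test function is thus bounded by $1$ and $(1/\theta)$-Lipschitz in $U_j^{(i)}$, and $1/\theta\le\sqrt d$. By (16), each of the at most $dJ$ replacements costs $\widetilde O(\delta^{1/6})$.

The resulting centered Gaussian has variance
$$r^2+\theta^{2(J-1)}+(d-1)\sum_{j=2}^J\theta^{2(j-1)}=1+\widetilde O(\eta).$$
Indeed, the terms after $r^2$ sum to exactly $1$ when $\theta^2=1/d$, and $\lambda^J=1+\widetilde O(\eta)$. This proves (17).

*Step 3: couple.* Given $\sigma_u=s$, the law of $\widetilde X_1$ has density $1+s\theta\widetilde X_1$ relative to its unconditional law. Conditioning on $\sigma_u$ therefore changes (17) by at most $C\sqrt\delta$.

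For each $s$, use fresh randomness to couple $\widetilde X_1/\sqrt a+rZ$ maximally with a standard Gaussian $G$. Given $\sigma_u$, the variable $\widetilde X_1$ is independent of $N$ and of the seed of $u$. So $G$ has the required independence.

The coupling fails with probability $\widetilde O(\eta^{0.165})$. Chebyshev's inequality gives $\Pr[|rZ|>\eta^{0.55}]\le\eta^{0.1}$. This proves (b).

### C.5 Proof of parts (c) and (d)

Apply Lemma 7(b) at $u$ with scale $\sqrt a\,\eta^{0.55}$. Here $S=\theta\widetilde X_1+\theta\Sigma$ and $V\le Ca$. The probability in (c) is thus at most $C\delta/\eta^{0.55}\le C\eta^{0.1}$.

For (d), consider any sequence of algorithms and good levels with $\eta\to0$. Divide $\widetilde X_1$ and the $d-1$ siblings' posterior means by $\sqrt a$. By Lemma 7(a), (16) and part (b), they converge jointly in law to independent standard Gaussians $Z_1,\dots,Z_d$.

By parts (a) and (c), and since $D_h\to0$,
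$$\Big(\frac{Y_u}{\sqrt a},\frac{\theta\Sigma}{\sqrt a}\Big)\ \Longrightarrow\ \Big(\frac{Z_1+\dots+Z_d}{\sqrt d},\frac{Z_2+\dots+Z_d}{\sqrt d}\Big).$$
The limit pair has mutual information $\frac12\ln d$. Relative entropy is jointly lower semicontinuous under weak convergence [16], and hence so is mutual information. By data processing,
$$\liminf I(M_u;N)\ge\liminf I(Y_u;\Sigma)\ge\tfrac12\ln d.$$
Since the sequence was arbitrary, (d) holds uniformly. ∎
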